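# BREAKING THE SQUARE-ROOT BARRIER IN THE CONTRAST FOR SADDLE-POINT PROBLEMS ON PLANAR GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

For elliptic problems whose coefficients have contrast $\kappa$, splitting and Krylov methods built on a constant-coefficient solver take of order $\sqrt\kappa$ steps in the worst case. We show that on a uniform square grid in two dimensions the total work can be much smaller. We treat anisotropic diffusion in div-grad form, variable-viscosity Stokes flow and plane elasticity, with no smoothness or geometric assumption on the coefficients. For $N$ unknowns, a deterministic algorithm uses $O(N\kappa^\gamma\log^6\kappa)$ exact arithmetic operations per digit of accuracy in the energy norm. Here $\gamma=(\omega-2)/(2\omega-2)$, and $\omega\in(2,3]$ is the exponent of the matrix multiplication method used. Thus $\gamma=1/4$ with classical multiplication and $\gamma<0.136$ with fast multiplication. The exponent is optimal in a conditional sense. A smaller one for anisotropic diffusion, with almost linear dependence on $N$, would solve dense systems of order $m$ and condition number $m^{\omega-2}$ polynomially faster than both conjugate gradients and fast elimination.

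*AMS subject classification:* 65F10, 65F08, 65N22, 65Y20.

*Key words:* HSS iteration, saddle-point problems, high contrast, substructuring, arithmetic complexity.

## 1 Introduction.

This paper is concerned with the cost of solving sparse systems

$$\begin{bmatrix}A&B^T\\ B&O\end{bmatrix}\begin{bmatrix}u\\ p\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix}\tag{1.1}$$

that come from elliptic problems with rough coefficients. The matrix $B$ is a discrete divergence, and the symmetric positive definite matrix $A$ carries a diffusion tensor or a viscosity. Two numbers measure the difficulty: the number $N$ of unknowns, and the *contrast* $\kappa$, the ratio of the largest to the smallest eigenvalue of the coefficient over the domain.

Benzi, Gander and Golub [7] optimized the Hermitian/skew-Hermitian splitting (HSS) iteration [5] for the Poisson equation in the form (1.1), and obtained an iteration count independent of the mesh. They observed that the shift which minimizes the iteration count need not minimize the total work, which they left undetermined. They also pointed to anisotropic problems and the Stokes problem as the next cases to study.

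For these problems with variable coefficients, two worst-case bounds on the work are classical. Iterating with an optimal constant-coefficient solver costs $O(N\sqrt\kappa)$ per digit. Nested dissection [14, 20] costs $O(N^{\omega/2})$. Here and below, $\omega\in(2,3]$ is any number such that matrices of order $m$ can be multiplied in $O(m^\omega)$ operations. To our knowledge, no polynomial improvement on the smaller of these two bounds has been published.

For uniform grids on a square we prove the bound

$$O(N\kappa^\gamma\log^6\kappa)\ \text{ per digit},\qquad \gamma=\frac{\omega-2}{2(\omega-1)}.\tag{1.2}$$

Classical matrix multiplication already gives $\gamma=1/4$. The method of [1] gives $\gamma<0.136$, and the bound announced in [21] gives every $\gamma>1/10$. Up to logarithms, (1.2) improves on both classical bounds throughout the range $1\ll\kappa\ll N^{\omega-1}$. We also show that $\gamma$ cannot be lowered without a faster algorithm for general dense systems.

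The method shifts the coefficient by $\alpha I$, as HSS does, but it uses all the shifts $\alpha=\kappa 4^{-j}$ recursively. Level $j$ has contrast about $4^j$ and is visited $\sqrt\kappa/2^j$ times. We eliminate the interiors of boxes of side $H$ and prove that the remaining operator on level $j$ can be applied in about $2^jN/H$ operations. Every level therefore costs about $N\sqrt\kappa/H$, while the elimination costs about $NH^{\omega-2}$. Balancing the two gives (1.2).

Several ingredients have predecessors.

* The recursion is a borderline case of the polynomial stabilization of Axelsson and Vassilevski [4]. Chains of shifted systems are used for dense matrices in [12], and elimination is combined with preconditioning in [17].
* Low-rank compression of interface matrices is well established [16]. For rough coefficients, the argument of Bebendorf and Hackbusch [6] gives ranks proportional to the contrast in two dimensions. We need its square root, and obtain it by adapting the determinant argument with which Li and Wang [19] counted harmonic functions of polynomial growth.
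* Reductions from general systems to structured ones were developed by Kyng and Zhang [18]; see also [3]. Ours must in addition keep the contrast of the right order.

Other fast solvers need more structure. In particular, those of Spielman and Teng [23] are essentially independent of the contrast, but they require diagonal dominance. This fails for full diffusion tensors, for Stokes flow and for elasticity.

## 2 The HSS iteration and the square-root barrier.

After the sign of its second block row is changed, the matrix in (1.1) is the sum of

$$\mathcal H=\begin{bmatrix}A&O\\ O&O\end{bmatrix}\quad\text{and}\quad\mathcal S=\begin{bmatrix}O&B^T\\ -B&O\end{bmatrix}.$$

HSS alternates solves with $\mathcal H+\alpha I$ and $\mathcal S+\alpha I$. Its iteration matrix is similar to

$$(\alpha I-\mathcal H)(\alpha I+\mathcal H)^{-1}(\alpha I-\mathcal S)(\alpha I+\mathcal S)^{-1}.$$

If $B$ has full rank and is scaled by a factor tending to infinity, this product becomes block diagonal. Its pressure block is $-I$, and its velocity block is

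$$(\alpha I-A)(\alpha I+A)^{-1}(2\Pi-I),\tag{2.1}$$

where $\Pi$ is the orthogonal projector onto the fields that satisfy the constraint. This is the scheme of Eyre and Milton [13]. If $I\preceq A\preceq\kappa I$ and $\alpha=\sqrt\kappa$, the norm of (2.1) is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Each application of $\Pi$ is a constant-coefficient solve.

We work with a reduced form that covers several problems at once. Fix integers $w\ge r\ge1$ and $s\ge1$. Constants $c,C$, and those implied by $O(\cdot)$ and $\simeq$, depend only on these integers and on the matrix multiplication method. We count exact arithmetic operations and comparisons.

For $n\ge2r$ let $\Omega=\{1,\dots,n-r\}^2$. The unknown is a function $v:\mathbb Z^2\to\mathbb R^s$ that vanishes outside $\Omega$, so $N=s(n-r)^2$. Write $\partial_1,\partial_2$ for the forward differences, $|x|$ for the maximum norm of a grid point, and $\|\cdot\|$ for the Euclidean norm.

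The *window* at $z$ is $W_z=z+\{0,\dots,w\}^2$. The vector $Dv(z)$ lists all differences of $v$ of order $r$ whose stencils lie in $W_z$. Given symmetric blocks $K(z)$, put $K=\operatorname{diag}K(z)$ and consider

$$Lv=b,\qquad L=D^TKD.\tag{2.2}$$

Our only assumption is that, for a known $\kappa\ge4$,

$$0\preceq K(z)\preceq\kappa I\quad\text{for all }z,\qquad L\succeq D^TD.\tag{2.3}$$

We write $\|v\|_L^2=v^TLv$. After multiplication by a constant, each of the following problems satisfies (2.3) with $\kappa$ replaced by $C\kappa$.

**(a) Diffusion in div-grad form.** Use forward differences for the gradient and backward differences for the divergence, as in [7], with Dirichlet conditions. The tensor at each grid point is any symmetric matrix with eigenvalues in $[1,\kappa]$. Eliminating $u$ gives (2.2) for $v=p$, with $r=w=s=1$.

**(b) Stokes flow.** Use the staggered (MAC) grid with no-slip conditions and any viscosities $\mu\in[1,\kappa]$. Summation along a spanning tree of the cells solves $Bu=g$ in $O(N)$ operations. The rest of the velocity is the curl of a stream function $v$ that vanishes on the boundary. Its viscous energy is

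$$\sum_{\rm cells}4\mu(\partial_1\partial_2v)^2+\sum_{\rm nodes}\mu(\delta_2^2v-\delta_1^2v)^2,$$

up to a fixed weight at wall nodes, where $\delta_i^2$ is the centered second difference. This has the form (2.2) with $r=w=2$ and $s=1$. The lower bound in (2.3) follows from $\sum\delta_1^2v\,\delta_2^2v=\sum(\partial_1\partial_2v)^2$. The pressure, fixed in one cell, is recovered along the same tree.

**(c) Plane elasticity.** Use bilinear elements, a clamped boundary, and elasticity tensors with eigenvalues in $[1,\kappa]$. Then $r=w=1$ and $s=2$, and the lower bound in (2.3) is Korn's inequality.

In the reduced form the projector is $\Pi=D(D^TD)^{-1}D^T$. The following standard argument shows that neither varying $\alpha$ nor Krylov acceleration removes the factor $\sqrt\kappa$ from iterations of type (2.1).

LEMMA 2.1. *Let $r=w=s=1$, and let $K(z)$ multiply horizontal differences by $\kappa$ and vertical differences by $1$. Suppose that $D\tilde v$ is obtained from $y=D(D^TD)^{-1}b$ by forming linear combinations, applying functions of $K$, and applying $\Pi$ at most $\ell$ times. For $n$ sufficiently large, there is a $b\neq0$ for which every such $\tilde v$ satisfies*

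$$\|\tilde v-v\|_L\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{\ell+2}\|v\|_L .$$

PROOF. Since $K$ has two eigenvalues, every function of $K$ is affine in $K$. Let $\mathcal K_j$ be the span of $y,\dots,(\Pi K\Pi)^jy$. The space $\mathcal K_j+K\mathcal K_j$ is invariant under $K$, and $\Pi$ maps it into $\mathcal K_{j+1}$. Hence $D\tilde v=\Pi D\tilde v\in\mathcal K_{\ell+1}$. The error is therefore at least that of $\ell+2$ conjugate gradient (CG) steps preconditioned by $D^TD$.

For the worst $b$, the relative CG error equals the minimax value of the residual polynomial on the spectrum [15]. The eigenvalues are $(\kappa s_i+s_j)/(s_i+s_j)$ with $s_i=\sin^2(\pi i/2n)$, and they become dense in $[1,\kappa]$. The minimax value thus tends to the Chebyshev value for this interval, which is strictly larger than the stated factor. ∎

## 3 Analysis at the discrete level.

Increasing $\kappa$ by a factor less than four, we may assume $\kappa=4^J$. Define

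$$\alpha_j=\kappa4^{-j},\qquad L_j=D^T(K+\alpha_jI)D,\qquad j=0,\dots,J.$$

By (2.3),

$$\kappa D^TD\preceq L_0\preceq2\kappa D^TD,\qquad L_j\preceq L_{j-1}\preceq4L_j,\qquad L\preceq L_J\preceq2L.\tag{3.1}$$

We first bound the number of solutions that can carry energy across an annulus. For a rectangle $P\subset\mathbb Z^2$ put $\bar P=\bigcup_{z\in P}W_z$ and $\|Dv\|_P^2=\sum_{z\in P}\|Dv(z)\|^2$. For a multi-index $\beta$ of order $|\beta|=\beta_1+\beta_2$, let $\|\partial^\beta v\|_{\bar P}$ be the norm of those differences $\partial^\beta v$ whose stencils lie in $\bar P$.

LEMMA 3.1. *Let $P$ have sides at most $\ell$. There are $O(1)$ homogeneous linear conditions on $v$ which imply*

$$\|\partial^\beta v\|_{\bar P}\le C\ell^{\,r-|\beta|}\|Dv\|_P,\qquad|\beta|\le r.$$

*Every $v$ satisfies them after subtraction of a polynomial of degree less than $r$.*

PROOF. For each $|\beta|<r$, require the differences $\partial^\beta v$ with stencils in $\bar P$ to have mean zero. This can be arranged by subtracting monomials in order of decreasing degree. The discrete Poincaré inequality on a rectangle gives

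$$\|\partial^\beta v\|_{\bar P}\le C\ell\big(\|\partial_1\partial^\beta v\|_{\bar P}+\|\partial_2\partial^\beta v\|_{\bar P}\big).$$

Iterate until the order is $r$. Since $w\ge r$, every difference of order $r$ with stencil in $\bar P$ occurs in $Dv(z)$ for some $z\in P$. ∎

The next lemma is the central estimate. The contrast in it is $k^2$, but only $k$ enters the conclusion.

LEMMA 3.2. *Let $k\ge1$ and $I\preceq\tilde K(z)\preceq k^2I$ for all $z\in\mathbb Z^2$, and put*

$$E_\rho(v)=\sum_{|z|\le\rho}Dv(z)^T\tilde K(z)Dv(z).$$

*Let $R\ge1$ be an integer. Let $V$ be a finite-dimensional space of grid functions such that every $v\in V$ satisfies*

$$v(x)^T(D^T\tilde KDv)(x)=0\qquad\text{for }|x|\le2R.\tag{3.2}$$

*Then for every integer $m\ge1$, $V$ has a subspace of codimension less than $m$ on which*

$$E_R(v)\le2e^{-cm/k}E_{2R}(v).\tag{3.3}$$

PROOF. We begin with one thin layer. Let $\ell\ge w$ and $R\le\rho\le2R-6\ell$ be integers. Choose a cutoff $0\le\varphi\le1$ that equals $1$ for $|x|\le\rho+3\ell$, vanishes for $|x|\ge\rho+4\ell$, and has differences of order $i\le r$ bounded by $C\ell^{-i}$.

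Let $T$ be the set of $z$ such that $\varphi$ is not constant on $W_z$. Multiply (3.2) by $\varphi(x)$ and sum over $x$, obtaining $\sum_zD(\varphi v)(z)^T\tilde K(z)Dv(z)=0$. The terms with $z\notin T$ are nonnegative, and those with $|z|\le\rho$ add up to $E_\rho(v)$. Hence

$$E_\rho(v)\le k\Big(\sum_{z\in T}\|D(\varphi v)(z)\|^2\Big)^{1/2}\Big(\sum_{z\in T}Dv(z)^T\tilde K(z)Dv(z)\Big)^{1/2}.\tag{3.4}$$

Tile $\mathbb Z^2$ by squares of side $\ell$. The tiles $P$ that meet $T$ lie in $\rho<|z|\le\rho+6\ell$, so there are $O(R/\ell)$ of them. Impose the conditions of Lemma 3.1 on each. The discrete Leibniz formula then gives $\|D(\varphi v)\|_P\le C\|Dv\|_P$. Since $\tilde K\succeq I$, (3.4) yields $E_\rho\le C_2k(E_{\rho+6\ell}-E_\rho)$, where we may take $C_2\ge1$. Thus

$$E_{\rho+6\ell}(v)\ge\Big(1+\frac1{C_2k}\Big)E_\rho(v)\tag{3.5}$$

under at most $C_1R/\ell$ linear conditions on $v\in V$.

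It suffices to show that every $m$-dimensional subspace $U\subset V$ contains a nonzero $v$ satisfying (3.3). The quadratic form $E_R-2e^{-cm/k}E_{2R}$ then has fewer than $m$ positive eigenvalues on $V$, which is the assertion.

We may assume that $E_R$ is positive definite on $U$. This forces $m\le CR$. Indeed, if $R<6w$, the rank of $E_R$ is bounded. If $R\ge6w$, take $\ell=w$ and $\rho=R$ in (3.4); the $O(R)$ conditions $Dv=0$ on $T$ then imply $E_R(v)=0$.

Choose $\ell=\max\{w,\lceil2C_1R/m\rceil\}$, so that $\ell\le C_3R/m$. On $U$, all eigenvalues of $E_{\rho+6\ell}$ relative to $E_\rho$ are at least $1$. By (3.5), at least $m/2$ of them are at least $1+1/(C_2k)$.

There are $q=\lfloor R/(6\ell)\rfloor\ge m/(6C_3)-1$ consecutive layers between $R$ and $2R$. The conditions differ from layer to layer, but the ratios of determinants on $U$ multiply:

$$\frac{\det E_{2R}}{\det E_R}\ge\Big(1+\frac1{C_2k}\Big)^{qm/2}.$$

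Some eigenvalue of $E_{2R}$ relative to $E_R$ is therefore at least $(1+1/(C_2k))^{q/2}\ge\frac12e^{cm/k}$. Its eigenvector satisfies (3.3). ∎

We now introduce the substructures. Let $H$ be an integer with $4w\le H\le\min\{n,\sqrt\kappa\}$. The windows that meet $\Omega$ are indexed by $\{1-w,\dots,n-r\}^2$. Partition this set by horizontal and vertical cuts into $O(N/H^2)$ boxes $Q$ with sides between $H$ and $2H$.

The interior $Q^\circ\subset\Omega$ consists of the points that belong only to windows $W_z$ with $z\in Q$. The frame $F=\bar Q\setminus Q^\circ$ has thickness $w$. The skeleton $\Gamma=\Omega\setminus\bigcup_Q Q^\circ$ lies on $O(n/H)$ grid lines.

For data $g$ on the whole frame, define the local Schur complement by

$$g^TS_{Q,j}\,g=\min_{v|_F=g}\ \sum_{z\in Q}Dv(z)^T(K(z)+\alpha_jI)Dv(z).\tag{3.6}$$

The Schur complement $S_j$ of $L_j$ on $\Gamma$ is the sum of these forms, with $g=0$ outside $\Omega$.

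Each $S_{Q,j}$ is computed by nested dissection. Divide $Q$ into four parts, compute their Schur complements recursively, add them, and eliminate the $O(H)$ unknowns that have become interior. The last step costs $O(H^\omega)$, and since $\omega>2$, so does the whole recursion. The stored factors solve an interior problem in $O(H^2\log H)$ operations.

The frame is a disjoint union of four sides, each a rectangle of thickness $w$. Bisect each side along its length, and continue until the pieces have length one. We call the sides and all the resulting pieces *clusters*.

LEMMA 3.3. *Fix $a>0$. For every cluster $\Sigma$, the block of $S_{Q,j}$ with rows in $\Sigma$ and columns in $F\setminus\Sigma$ has $O(2^jJ^2)$ singular values larger than $\kappa^{-a}$. The constant also depends on $a$.*

PROOF. Put $\tilde K(z)=I+K(z)/\alpha_j$ on $Q$ and $\tilde K(z)=I$ elsewhere, so that we may take $k^2=1+4^j$. Let $g$ vanish on $\Sigma$, and let $v$ be the minimizer in (3.6), extended by zero outside $\bar Q$.

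At each point outside $F\setminus\Sigma$, either $v$ or $D^T\tilde KDv$ vanishes. Comparison with the extension of $g$ by zero shows that the total $\tilde K$-energy of $v$ is at most $Ck^2\|g\|^2$.

For $y\in\Sigma$, let $d(y)$ be its distance, along the side, from the nearer end of $\Sigma$. Its distance from $F\setminus\Sigma$ is at least $d(y)-2w$. If $d(y)\ge16w$, Lemma 3.2 therefore applies to the space of these minimizers, with center $y$ and radius $R=\lfloor d(y)/4\rfloor$. Moreover $R-w\ge d(y)/8$. Hence $O(\log H)=O(J)$ of the squares $|x-y|\le R-w$ cover all but $O(1)$ points of $\Sigma$.

The value $(S_{Q,j}g)(x)$ is a combination, with bounded coefficients, of the entries of $\alpha_j\tilde K(z)Dv(z)$ for those $z\in Q$ with $x\in W_z$. The squares of these values over one covering square thus sum to at most $C\alpha_j^2k^2E_R(v)$.

Impose the conditions of Lemma 3.2 for every covering square, and require $S_{Q,j}g$ to vanish at the uncovered points. These are $O(mJ)$ linear conditions on $g$. Since $\alpha_jk^2\le2\kappa$, they give

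$$\|(S_{Q,j}g)|_\Sigma\|^2\le CJ\kappa^2e^{-cm/k}\|g\|^2 .$$

A suitable $m=O(kJ)$ makes the right-hand side at most $\kappa^{-2a}\|g\|^2$. ∎

The low-rank approximations must be found at the cost of a matrix product. We use a determinant potential, as in online row sampling [9].

LEMMA 3.4. *Let $Y$ have at most $m$ rows and columns, and at most $\nu$ singular values larger than $\delta/m$. In $O(m^\omega)$ operations one can find a product $Y_1Y_2$ with $\|Y-Y_1Y_2\|\le\delta$ and inner dimension at most*

$$\nu\log_2(1+m\|Y\|^2/\delta^2)+2.$$

PROOF. Put $\lambda=\delta^2/m$ and $G=I+Y^TY/\lambda$. Run symmetric Gaussian elimination on $G$. Accept an index if its pivot is at least $2$, and otherwise delete its row and column.

To do this in $O(m^\omega)$ operations, process the first half of the indices recursively. Then eliminate the accepted block from the second half, and process that half recursively.

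If $P$ is the set accepted so far and $Y_P$ the corresponding columns, the pivot belonging to the column $y_i$ is

$$1+\lambda^{-1}\min_x\big(\lambda\|x\|^2+\|y_i-Y_Px\|^2\big).$$

For the final set $P$, this minimum is at most $\lambda$ for every column. For a rejected column this follows from the rejection rule, and for an accepted column we take $x$ to be a coordinate vector. With

$$Y_1=Y_P,\qquad Y_2=(\lambda I+Y_P^TY_P)^{-1}Y_P^TY,$$

each column of $Y-Y_1Y_2$ has norm at most $\sqrt\lambda$, which gives the error bound. Finally, since $G\succeq I$,

$$2^{|P|}\le\det G_{PP}\le\det G\le(1+\|Y\|^2/\lambda)^\nu(1+1/m)^m.\qquad∎$$

LEMMA 3.5. *For each $j$, one can construct in $O(NH^{\omega-2})$ operations a symmetric operator $\hat S_j$ such that*

$$S_j\preceq\hat S_j\preceq(1+1/J)S_j.$$

*A product with $\hat S_j$ costs $O(2^jJ^4N/H)$ operations.*

PROOF. Consider one matrix $S=S_{Q,j}$. It annihilates the traces on $F$ of polynomials of degree less than $r$. Let $\Theta$ be the orthogonal projector onto their complement, which can be applied in $O(H)$ operations. Since $\alpha_j\ge1$, Lemma 3.1 with $P=Q$ and $\beta=0$ gives

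$$S=\Theta S\Theta\succeq c_0H^{-2r}\Theta.\tag{3.7}$$

Partition $S$ into the blocks coupling different sides, the blocks coupling the two halves of a bisected cluster, and the diagonal blocks of the smallest clusters. There are $O(H)$ blocks on $O(J)$ levels. Each off-diagonal block is a submatrix of a block covered by Lemma 3.3.

Compress the off-diagonal blocks symmetrically by Lemma 3.4, with $\delta=cH^{-2r-1}/J$. For $c$ small enough, the result $\tilde S$ satisfies

$$\|\tilde S-S\|\le c_0H^{-2r}/(4J).\tag{3.8}$$

We have $\|S\|\le C\kappa$, and the thresholds $\delta/m$ exceed $\kappa^{-a}$ for a constant $a$. All inner dimensions are therefore $O(2^jJ^3)$, and a product with $\tilde S$ costs $O(2^jJ^4H)$. The compression costs form a geometric series over the levels, with sum $O(H^\omega)$.

By (3.7) and (3.8),

$$\Big(1-\frac1{4J}\Big)S\preceq\Theta\tilde S\Theta\preceq\Big(1+\frac1{4J}\Big)S.$$

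Divide by $1-1/(4J)$ and sum over the $O(N/H^2)$ boxes. ∎

Level $0$ will be visited $\sqrt\kappa$ times, so its preconditioner must not touch the whole grid. The multilevel preconditioner of Bramble, Pasciak and Xu [8], restricted to the skeleton, has this property.

LEMMA 3.6. *There are a constant $\theta_0\in(0,1]$ and a symmetric operator $G_0$ such that $\theta_0S_0^{-1}\preceq G_0\preceq S_0^{-1}$. A product with $G_0$ costs $O(N/H)$ operations.*

PROOF. We precondition $D^TD$, one component at a time. Let $\mathcal V_i$ be the space of tensor product splines of degree $r$ and class $C^{r-1}$ with knots $2^i\mathbb Z^2$. Let $V_i$ be spanned by its B-splines supported in $[0,n]^2$. Then $V_0\supset V_1\supset\cdots$, and $V_i=\{0\}$ for $2^i>n$.

Identify a grid function on $\Omega$ with the element of $V_0$ having these B-spline coefficients. Differentiating a spline takes differences of its coefficients, and B-spline bases are $L^2$-stable. Hence $\|Dv\|\simeq|v|_r$, the Sobolev seminorm of order $r$.

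We use the standard multilevel estimates [10, 22]

$$\Big|\sum_iv_i\Big|_r^2\le C\sum_i4^{-ri}\|v_i\|_{L^2}^2\quad(v_i\in\mathcal V_i),\qquad\sum_i4^{-ri}\|v-I_iv\|_{L^2}^2\le C|v|_r^2,$$

where $I_i$ is the usual local, $L^2$-bounded quasi-interpolant onto $\mathcal V_i$.

For $v\in V_0$, delete from $I_iv$ the B-splines that are not in $V_i$, obtaining $u_i$. The change is bounded by $C$ times the $L^2$ norm of $v$ within distance $C2^i$ of the boundary of $[0,n]^2$. Hardy's inequality $\int v^2\operatorname{dist}^{-2r}\le C|v|_r^2$, with $\operatorname{dist}$ the distance to that boundary, shows that the second estimate remains true with $u_i$ in place of $I_iv$. Taking $u_0=v$ and $v_i=u_i-u_{i+1}$, we find

$$\|Dv\|^2\simeq\min\Big\{\sum_i4^{(1-r)i}\|x_i\|^2:\ v=\sum_iP_ix_i\Big\},$$

where $P_i$ expresses the basis of $V_i$ in that of $V_0$. Equivalently,

$$(D^TD)^{-1}\simeq\mathcal G:=\sum_i4^{(r-1)i}P_iP_i^T.$$

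Now $S_0^{-1}$ is the principal submatrix of $L_0^{-1}$ on $\Gamma$. By (3.1), we may take $G_0$ to be a constant multiple of $\kappa^{-1}\mathcal G_{\Gamma\Gamma}$.

Apply it by restricting and prolonging one level at a time. On level $i$, only $O(n/H)$ lines of $O(n2^{-i})$ coefficients are involved, in either direction. The total is $O(n^2/H)$. ∎

It remains to connect the levels. We can afford exactly two recursive calls per level, because the cost in Lemma 3.5 halves from one level to the next. Two calls suffice.

LEMMA 3.7. *There is a symmetric operator $G_J$ such that $(c/J)S_J^{-1}\preceq G_J\preceq S_J^{-1}$. Once the $\hat S_j$ are available, a product with $G_J$ costs $O(J^5N\sqrt\kappa/H)$ operations.*

PROOF. Put $\eta=1/J$, and suppose that $\theta_{j-1}S_{j-1}^{-1}\preceq G_{j-1}\preceq S_{j-1}^{-1}$. Let

$$G=\frac{G_{j-1}}{1+\eta},\qquad t=\frac{\theta_{j-1}}{4(1+\eta)}.$$

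Schur complements preserve the order in (3.1), so $S_j\preceq S_{j-1}\preceq4S_j$. Together with Lemma 3.5, this puts the eigenvalues of $G\hat S_j$ in $[t,1]$. Define

$$G_j=\frac4{(1+t)^2}\big((1+t)G-G\hat S_jG\big).$$

The polynomial $4x(1+t-x)/(1+t)^2$ maps $[t,1]$ into $[4t/(1+t)^2,1]$. Using Lemma 3.5 again, we obtain $\theta_jS_j^{-1}\preceq G_j\preceq S_j^{-1}$ with

$$\frac1{\theta_j}=(1+\eta)\Big(\frac1{4t}+\frac12+\frac t4\Big)\le(1+\eta)^2\Big(\frac1{\theta_{j-1}}+1\Big).$$

Therefore $1/\theta_J\le e^2(1/\theta_0+J)$.

A product with $G_j$ needs two products with $G_{j-1}$ and one with $\hat S_j$. Since $2^J=\sqrt\kappa$, the total cost is

$$O\Big(2^J\frac NH+\sum_{j=1}^J2^{J-j}\,2^jJ^4\frac NH\Big)=O\Big(J^5\frac{N\sqrt\kappa}H\Big).\qquad∎$$

THEOREM 3.8. *Consider the planar grid problem (2.2) under assumption (2.3), and let $H$ be an integer with $1\le H\le\sqrt\kappa$. There is a deterministic algorithm with a setup phase of*

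$$O(NH^{\omega-2}\log\kappa)$$

*exact operations. After this phase, for any $b$ and $0<\tau<1$, it finds $\tilde v$ with $\|\tilde v-v\|_L\le\tau\|v\|_L$ in*

$$O\Big(N\frac{\sqrt\kappa}H\log^6\kappa\,\log\frac2\tau\Big)$$

*operations.*

PROOF. If $H<4w$, use CG with the preconditioner $\mathcal G$ from the proof of Lemma 3.6. This takes $O(\sqrt\kappa\log(2/\tau))$ steps of cost $O(N)$. If $H>n$, use nested dissection on the whole grid, with setup cost $O(n^\omega)$ and solution cost $O(N\log n)$. Both cases meet the stated bounds.

Otherwise, construct the operators of Lemma 3.5 for $j=1,\dots,J$. Order the interior unknowns first, and denote the corresponding blocks of $L_J$ by $L_{\circ\circ}$ and $L_{\circ\Gamma}$. Then

$$L_J^{-1}=\begin{bmatrix}L_{\circ\circ}^{-1}&O\\ O&O\end{bmatrix}+ZS_J^{-1}Z^T,\qquad Z=\begin{bmatrix}-L_{\circ\circ}^{-1}L_{\circ\Gamma}\\ I\end{bmatrix}.$$

Replace $S_J^{-1}$ by $G_J$ and call the result $\mathcal P$. By Lemma 3.7 and (3.1),

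$$\frac c{2J}L^{-1}\preceq\mathcal P\preceq L^{-1}.$$

A product with $\mathcal P$ needs one product with $G_J$, and $O(N\log H)$ operations for the interior solves. CG preconditioned by $\mathcal P$ takes $O(\sqrt J\log(2/\tau))$ steps, and the bound follows. ∎

COROLLARY 3.9. *Under the same assumptions, the total work for one right-hand side is*

$$O\Big(N\kappa^\gamma\log^6\kappa\,\log\frac2\tau\Big),\qquad\gamma=\frac{\omega-2}{2(\omega-1)}.$$

*This applies to problems (a), (b) and (c). For (a) and (b), the pair $(u,p)$ in (1.1) is obtained to relative Euclidean accuracy $\tau$ if $\log(2/\tau)$ is replaced by $\log(N\kappa/\tau)$.*

PROOF. Take $H=\lfloor\kappa^{1/(2\omega-2)}\rfloor$. For the last assertion, note that the matrix in (1.1), the matrix $L^{-1}$, and the maps that form $b$ and recover $(u,p)$ all have norms polynomial in $N$ and $\kappa$. It suffices to reduce the tolerance by such a factor. ∎

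When there are many right-hand sides, one may take $H=\lfloor\sqrt\kappa\rfloor$ instead. After a setup of $O(N\kappa^{(\omega-2)/2}\log\kappa)$ operations, each digit of each solution costs only $O(N\log^6\kappa)$.

## 4 Optimality of the exponent.

A dense system of order $m$ and condition number $\chi$ can be solved in $O(m^2\chi)$ operations per digit by CG on the normal equations, or in $O(m^\omega)$ operations by elimination. The two costs agree at $\chi=m^{\omega-2}$. We show that any improvement of $\gamma$, even for the scalar problem (a), would beat both at that point.

LEMMA 4.1. *Let $M\in\mathbb R^{m\times m}$ with $\|M\|\le\frac12$, and let $d\in\mathbb R^m$. In $O(m^2)$ operations one can construct affine relations for a scalar function $v$ on a grid with $n=O(m)$, with residual vector $\varrho(v)$, and a linear map $v\mapsto x(v)\in\mathbb R^m$, such that:*

*(i) each relation involves only $\partial_1v(z)$ and $\partial_2v(z)$ for one $z$, with bounded coefficients; each $z$ has $O(1)$ relations; and $\|\varrho(0)\|=\|d\|$;*

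*(ii) $\|d-Mx(v)\|\le C\sqrt m\,\|\varrho(v)\|$ for every $v$;*

*(iii) if $Mx=d$, there is a $v$ with $\varrho(v)=0$ and $\|v\|\le C\sqrt m\,\|x\|$.*

PROOF. We first express $Mx=d$ through relations on an $m\times m$ array:

$$\begin{gathered}\xi_{i+1,j}=\xi_{ij},\qquad\zeta_{i+1,j}=\zeta_{ij},\\ \eta_{ij}-\eta_{i,j-1}=M_{ij}(\xi_{ij}-\zeta_{ij}),\qquad\eta_{i0}=0,\qquad\eta_{im}=d_i.\end{gathered}\tag{4.1}$$

For arbitrary values of these variables, let $\varrho_0$ be the residual vector of (4.1), and put $x^{(i)}_j=\xi_{ij}-\zeta_{ij}$. Summing along row $i$ shows that the vector with entries $d_i-(Mx^{(i)})_i$ has norm at most $\sqrt{m+2}\,\|\varrho_0\|$. With $y^{(l)}=x^{(l+1)}-x^{(l)}$, we also have

$$(Mx^{(i)})_i-(Mx^{(1)})_i=\sum_{l<i}(My^{(l)})_i .$$

As a vector indexed by $i$, the right-hand side has norm at most $\sum_l\|My^{(l)}\|\le C\sqrt m\,\|\varrho_0\|$. Thus

$$\|d-Mx^{(1)}\|\le C\sqrt m\,\|\varrho_0\|.\tag{4.2}$$

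Conversely, if $Mx=d$, then (4.1) is solved by $\xi_{ij}=x_j$, $\zeta_{ij}=0$ and $\eta_{ij}=\sum_{l\le j}M_{il}x_l$. Each column of $\eta$ is $M$ times a truncation of $x$. This solution therefore has norm at most $C\sqrt m\,\|x\|$.

Next we place (4.1) on the grid. Replace each four-term relation by

$$(1+M_{ij})e_{ij}=\eta_{ij}+M_{ij}\zeta_{ij},\qquad(1+M_{ij})e_{ij}=\eta_{i,j-1}+M_{ij}\xi_{ij},$$

where $e_{ij}$ is a new variable. Note that $1+M_{ij}\ge\frac12$.

Assign a square tile to each pair $(i,j)$. Draw each variable as a tree of wires joining the relations in which it occurs, using the same drawing in every tile. Where two wires cross, cut both and give the four ends separate variables $a_1,a_2,a_3,a_4$, in cyclic order. Add a central variable $e$ and the relations

$$2e=a_1+a_2,\qquad2e=a_2+a_3,\qquad2e=a_3+a_4.$$

These can be drawn without crossings. They are solvable for $e$ exactly when $a_1=a_3$ and $a_2=a_4$.

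The drawing in a tile is now planar and fixed, so it can be realized on a grid block of fixed size. Variables become disjoint trees of grid edges, and we require equal values of $v$ at the ends of each tree edge. Each three-term relation is placed on a triple $z$, $z+(1,0)$, $z+(0,1)$, with one point in each of its three trees. Its coefficients sum to zero, so it involves only $\partial_1v(z)$ and $\partial_2v(z)$. The two-term relations occupy single edges, and the conditions on $\eta_{i0}$ and $\eta_{im}$ occupy edges leading to the Dirichlet boundary. This proves (i).

Read each variable of (4.1) at one point of its wire, and put $x(v)=x^{(1)}$. Every entry of $\varrho_0$ is a combination, with bounded coefficients, of entries of $\varrho(v)$ from $O(1)$ neighboring tiles. Hence $\|\varrho_0\|\le C\|\varrho(v)\|$, and (4.2) gives (ii).

In the other direction, an exact solution of (4.1) extends to all wires by local combinations with bounded coefficients. Setting $v=0$ at unused grid points gives (iii). ∎

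THEOREM 4.2. *Suppose that, for some $\beta\ge0$, an algorithm solves every instance of problem (a) to relative energy accuracy $\tau$ in*

$$N^{1+o(1)}\kappa^\beta\log^{O(1)}(\kappa/\tau)$$

*operations. Let $M$ have order $m$, with $\|M\|\le\frac12$ and $\|M^{-1}\|\le\chi$, where $\chi$ is given and polynomially bounded in $m$. Then $Mx=d$ can be solved to relative residual $\tau$ in*

$$m^{2+o(1)}(m\chi)^{2\beta}\log(2/\tau)$$

*operations.*

PROOF. With the relations of Lemma 4.1 and a weight $\sigma\ge1$, consider

$$\Phi(v)=\|\partial_1v\|^2+\|\partial_2v\|^2+\sigma\|\varrho(v)\|^2.$$

By (i), minimizing $\Phi$ is an instance of (a) with $N=O(m^2)$ and $\kappa=O(\sigma)$. By (iii), $\min\Phi\le Cm\chi^2\|d\|^2$.

The minimizer has squared energy norm $\Phi(0)-\min\Phi\le\sigma\|d\|^2$. An approximation $\tilde v$ of relative accuracy $\tau_0$ therefore satisfies $\Phi(\tilde v)\le\min\Phi+\tau_0^2\sigma\|d\|^2$. By (ii),

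$$\|d-Mx(\tilde v)\|^2\le\frac{Cm}{\sigma}\Phi(\tilde v)\le C\Big(\frac{m^2\chi^2}\sigma+m\tau_0^2\Big)\|d\|^2.$$

Choose $\sigma$ to be a large constant times $m^2\chi^2$, and $\tau_0$ a small constant times $1/m$. One call then halves the residual, at cost $m^{2+o(1)}(m\chi)^{2\beta}$. Iterative refinement completes the proof. ∎

COROLLARY 4.3. *If the hypothesis of Theorem 4.2 holds with $\beta<\gamma$, then these dense systems, with $\chi=O(m^{\omega-2})$, can be solved in $O(m^{\omega-\varepsilon})$ operations per digit for some $\varepsilon>0$.*

PROOF. Up to $o(1)$, the exponent of $m$ is $2+2\beta(\omega-1)=\omega-2(\omega-1)(\gamma-\beta)$. ∎

We know of no way to achieve this other than faster matrix multiplication. In the matrix-vector model, linear dependence on $\chi$ is necessary [11]. For $\omega=3$, the range $\chi=O(m)$ includes typical Gaussian matrices, and solving these in subcubic time without fast multiplication is listed as open in [2, Problem 2.8].

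## 5 Conclusions.

On planar grids, the factor $\sqrt\kappa$ limits the number of steps of splitting and Krylov methods, but it does not limit the total work. A larger shift lowers the contrast, and lower contrast makes the interface operator cheaper to apply. This saving offsets the greater frequency with which the operator is used. The resulting work is linear in $N$ and grows like $\kappa^{(\omega-2)/(2\omega-2)}$ up to logarithms, for arbitrarily rough coefficients.

The results have three limitations. The optimality statement is conditional on the difficulty of dense systems, and it is proved for anisotropic diffusion, not separately for Stokes flow or elasticity. The operation counts assume exact arithmetic, and we have neither analyzed rounding errors nor tested an implementation. Finally, the argument is two-dimensional. In three dimensions, a product with the dense interface matrices costs $O(NH)$ instead of $O(N)$, which cancels the gain. Whether $N\sqrt\kappa$ can be improved there remains open.

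## REFERENCES

1. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, *More asymmetry yields faster matrix multiplication*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2025.
2. N. Amsel et al., *Linear systems and eigenvalue problems: open questions from a Simons workshop*, arXiv:2602.05394, 2026.
3. Y. Augenstein, *Maxwell's equations are universal for sparse linear algebra*, arXiv:2610.38913, 2026.
4. O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods I*, Numer. Math., 56 (1989), pp. 157–177.
5. Z. Z. Bai, G. H. Golub, and M. K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 603–626.
6. M. Bebendorf and W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math., 95 (2003), pp. 1–28.
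7. M. Benzi, M. J. Gander, and G. H. Golub, *Optimization of the Hermitian and skew-Hermitian splitting iteration for saddle-point problems*, BIT, 43 (2003), pp. 881–900.
8. J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990), pp. 1–22.
9. M. B. Cohen, C. Musco, and J. Pachocki, *Online row sampling*, in Proc. APPROX/RANDOM, 2016.
10. W. Dahmen and A. Kunoth, *Multilevel preconditioning*, Numer. Math., 63 (1992), pp. 315–344.
11. M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.
12. M. Dereziński and A. Sidford, *Approaching optimality for solving dense linear systems with low-rank structure*, preprint, 2025.
13. D. J. Eyre and G. W. Milton, *A fast numerical scheme for computing the response of composites using grid refinement*, Eur. Phys. J. Appl. Phys., 6 (1999), pp. 41–47.
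14. A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973), pp. 345–363.
15. A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.
16. W. Hackbusch, B. N. Khoromskij, and R. Kriemann, *Direct Schur complement method by domain decomposition based on $\mathcal H$-matrix approximation*, Comput. Vis. Sci., 8 (2005), pp. 179–188.
17. R. Kyng, R. Peng, R. Schwieterman, and P. Zhang, *Incomplete nested dissection*, arXiv:1805.09442, 2018.
18. R. Kyng and P. Zhang, *Hardness results for structured linear systems*, arXiv:1705.02944, 2017.
19. P. Li and J. Wang, *Counting dimensions of $L$-harmonic functions*, Ann. of Math., 152 (2000), pp. 645–658.
20. R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979), pp. 346–358.
21. OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, github.com/openai/math, 2026.
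22. P. Oswald, *Multilevel Finite Element Approximation*, Teubner, Stuttgart, 1994.
23. D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 835–885.
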